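# A Sharp Tail Law for the Torque of Finite-Time Backstepping on a Four Wheeled Mecanum Robot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-time backstepping for a Four Wheeled Mecanum Robot (FWMR) differentiates a fractional power of the pose error. Its torque is therefore singular wherever the pose error vanishes and the velocity error does not. We determine how often the closed loop comes near this singularity. We consider the undisturbed continuous-time model, a $C^3$ reference, a power $\alpha\in(\frac12,1)$, and gains proportional to $\mathrm{diag}(\kappa,\kappa,1)$ with $\kappa\ge1$. Initial errors range over a ball on which the error norm decreases. Outside a set of codimension at least two, the torque is continuous and has finite total variation. The initial errors for which its peak, or its total variation, exceeds a large level $M$ have volume of exact order $M^{-\gamma}$, where
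$$\frac1\gamma=\max\Big\{\frac{1-\alpha}{2},\ \kappa-1+\frac1\alpha-\frac1{1-\alpha}\Big\}.$$
A factor $\log M$ appears when the two entries coincide. Unequal translational and heading gains can thus make the mean total variation infinite, although almost every trajectory is nonsingular.

**Keywords:** Nonlinear control; Mobile robots; Backstepping; Finite-time stability

## 1. Introduction

A Four Wheeled Mecanum Robot (FWMR) can translate and turn independently, which makes it a natural plant for finite-time tracking in the sense of Bhat and Bernstein (2000). The difficulty with fractional-power designs is that the derivative of the virtual control contains a negative power of the error. This singularity is familiar from terminal sliding mode control (Man et al., 1994), where a power above $\frac12$ bounds the input on the sliding surface but not during the approach to it. The established remedies change the controller. A two-phase scheme is used in Wu et al. (1998), a different surface in Feng et al. (2002), and continuous constructions in Bhat and Bernstein (1998) and Huang et al. (2005). Surveys of recursive designs are given in Ren (2023) and Bingöl (2026). Other works normalize the whole error vector by a power of its norm, as in Bohn and Sanyal (2016) and Li et al. (2022).

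A norm-normalized backstepping law for the FWMR is proposed in Anil B et al. (2024). Its torque is argued there to be bounded for $\alpha>\frac12$, by letting the pose and velocity errors tend to zero together, and it is tuned by its Total Variation (TV). That limit omits the states with zero pose error and nonzero velocity error, near which the feedback is unbounded for every $\alpha<1$. These states have codimension three, however, so a trajectory may well miss them. It is then natural to ask how closely trajectories pass, and what this costs in torque. We know of no earlier result on the distribution of the torque of such a singular law.

Our contributions, under Assumption 1 below, are as follows:

1. We prove that the torque is continuous and of finite TV outside a set of initial errors of dimension at most four in $\mathbb R^6$. The quantities $1+\mathrm{TV}$ and $1+\text{peak}$ are comparable.
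2. We find, up to constant factors, the volume of initial errors whose torque exceeds a large level $M$ during the last $\delta$ seconds before settling.
3. We deduce the exact tail exponent of the peak and of the TV. It has a phase transition governed by the ratio $\kappa$ of translational to heading gain.
4. For the ratio $\kappa=2$ used in the tuning study of Anil B et al. (2024), we show that the tail is anomalously heavy for $\alpha<0.5960\ldots$, and that late torque spikes diverge for $\alpha<(\sqrt5-1)/2$.

Sections 2 and 3 contain the preliminaries and the model. The results are proved in Section 4 and applied in Section 5, and Section 6 concludes.

## 2. Mathematical preliminaries

*Notations:* $|\cdot|$ is the Euclidean norm and $\mathrm{vol}$ is Lebesgue measure. We put
$$\beta=1-\alpha,\qquad p=1/\beta,\qquad \phi(\xi)=|\xi|^{-\beta}\xi,\qquad \phi(0)=0,$$
$$\Lambda=\mathrm{diag}(\kappa,\kappa,1),\qquad \|\xi\|^2=\xi^T\Lambda^{-1}\xi .$$
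We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ for two-sided bounds. Unless stated otherwise, constants depend only on the robot, the controller, the reference and the ball $\Omega$ of Section 3. For two solutions, $\Delta$ denotes their difference and a bar denotes their average.

**Lemma 1.** *For $\xi\ne0$, the matrix $\nabla\phi(\xi)$ is symmetric with eigenvalues $|\xi|^{-\beta}$ and $\alpha|\xi|^{-\beta}$, and $|\nabla^2\phi(\xi)|\lesssim|\xi|^{-1-\beta}$. For nonzero $\xi_1,\xi_2$,*
$$0\le\langle\Delta\phi,\Delta\xi\rangle\le\tfrac12\big(|\xi_1|^{-\beta}+|\xi_2|^{-\beta}\big)|\Delta\xi|^2. \tag{1}$$

*Proof.* The first claims follow by differentiation. The lower bound holds because $\phi$ is the gradient of a convex function. With $g=|\xi|^{-\beta}$ we have $\Delta\phi=\bar g\,\Delta\xi+\bar\xi\,\Delta g$. Since $\Delta g\,\langle\bar\xi,\Delta\xi\rangle=\frac12\Delta g\,\Delta(|\xi|^2)\le0$, the upper bound follows. ∎

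**Lemma 2** (Liouville's formula; Hartman, 1964). *Suppose a continuous time-dependent vector field is $C^1$ in the state near a solution segment. Then the flow map along that segment is a local $C^1$ diffeomorphism, and its Jacobian determinant is the exponential of the integral of the divergence.*

Estimating a set of trajectories by the time they spend in a small target is an idea of Aizenman (1978). Transported densities are used for almost-everywhere stability in Rantzer (2001). Our treatment of integrable couplings follows the idea of Levinson (1948).

## 3. Mathematical model of FWMR

Let $\eta\in\mathbb R^3$ be the pose, whose third entry is the unwrapped heading $\theta$, and let $\nu$ be the body velocity. The undisturbed model of Anil B et al. (2024) is
$$\dot\eta=Q\nu,\qquad \dot\nu=F(\theta)\nu+\tau, \tag{2}$$
where $Q$ is the rotation by $\theta$ about the third axis and $F$ is smooth. With $e=\eta-\eta_d$, their controller is
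$$\Psi=Q^T(\dot\eta_d-K_\eta\phi(e)),\qquad z=\nu-\Psi,\qquad \tau=-Re-F\nu+\dot\Psi-K_z\phi(z). \tag{3}$$
The law is printed there with $R=Q$, whereas the cross terms of the Lyapunov derivative cancel for $R=Q^T$. We treat both choices.

**Assumption 1.** The reference $\eta_d$ is $C^3$ on $\mathbb R$, and $\frac12<\alpha<1$. The gains are $K_\eta=a\Lambda$ and $K_z=b\Lambda$, with $a,b>0$ and $\kappa\ge1$. The initial error $X_{\rm in}=(e,z)|_{t=0}$ lies in a closed ball $\Omega\subset\mathbb R^6$ centered at the origin. The radius is any positive number if $R=Q^T$, and is at most $(\min(a,b)/2)^p$ if $R=Q$.

The change of variables $(\eta,\nu)\mapsto(e,z)$ preserves volume. The closed loop for $X=(e,z)$ is
$$\dot e=-a\Lambda\phi(e)+Qz,\qquad \dot z=-b\Lambda\phi(z)-Re. \tag{4}$$
We split $e=(u,x)$ and $z=(v,y)$ into planar parts $u,v\in\mathbb R^2$ and heading parts $x,y\in\mathbb R$. The planar blocks of $Q$ and $R$ are denoted by the same letters.

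The field (4) is continuous and grows at most linearly. We use solutions only on a fixed bounded time interval, so they stay in a fixed ball. There
$$|\dot\theta|\lesssim1,\qquad |\dot X|+\Big|\frac{d}{dt}(Qz)\Big|\lesssim|X|^\alpha .$$
By (1), $\frac{d}{dt}(\|\Delta e\|+\|\Delta z\|)\lesssim|\Delta X|$, so the forward flow is unique and Lipschitz.

The coupling terms contribute at most $|X|^2$ in absolute value to $\frac12\frac{d}{dt}|X|^2$, and nothing if $R=Q^T$. Hence $\Omega$ is forward invariant, each solution settles at a time $T\le T^*:=\sup_\Omega T<\infty$, and
$$-\frac{d}{dt}|X|\asymp|X|^\alpha,\qquad |X(t)|\asymp(T-t)^p\qquad(0\le t<T). \tag{5}$$
After time $T$ the torque is the feedforward torque of the reference. Let $P=\sup_{[0,T)}|\tau|$, and let $P_\delta$ be the supremum over the times $t\in[0,T)$ with $t\ge T-\delta$. Let $\mathrm{TV}$ be the total variation of $\tau$ on $[0,T]$.

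**Problem statement 1.** Decide for which initial errors $P$ and $\mathrm{TV}$ are finite, and find the volume of the sets on which $P$, $P_\delta$ and $\mathrm{TV}$ are large.

## 4. Theoretical developments

Put $w=\frac{d}{dt}\phi(e)=\nabla\phi(e)\dot e$. Then
$$\tau=-Q^TK_\eta w+\Gamma,$$
where $\Gamma$ is a $C^1$ function of $(t,e,z,\phi(e),\phi(z))$. By Lemma 1, $|w|\asymp|e|^{-\beta}|\dot e|$. Since $\alpha>\beta$, it follows that
$$1+|\tau|\asymp1+|z||e|^{-\beta}. \tag{6}$$

It is convenient to follow solutions backward from a given time. In that case $s$ is the elapsed backward time, a prime means $d/ds$, and a subscript $0$ marks $s=0$. Define
$$E(s)=a\int_0^s|e|^{-\beta},\qquad Z(s)=b\int_0^s|z|^{-\beta}.$$
Then $e'=E'\Lambda e-Qz$ and $z'=Z'\Lambda z+Re$. In particular,
$$u'=\kappa E'u-Qv,\qquad v'=\kappa Z'v+Ru. \tag{7}$$
For two backward solutions, (1) gives
$$\|\Delta e\|'\le\kappa\bar E'\|\Delta e\|+C|\Delta X|,\qquad \|\Delta z\|'\le\kappa\bar Z'\|\Delta z\|+C|\Delta X|. \tag{8}$$
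The only features of the couplings used in Lemmas 3–8 are shared by $Qz$ and $Re$. These lemmas therefore also hold with $e$ and $z$ exchanged.

For $r>0$ we always write
$$\epsilon=r^{1/\alpha},\qquad s_r=\epsilon/r=\epsilon^\beta .$$
Note that $s_r=o(r^\beta)$ as $r\to0$. Given a small constant $\lambda$, a time is a *close approach at scale $r$* if $r\le|z|\le2r$ and $|e|\le\lambda\epsilon$ at that time. At any time that is not a close approach, $|X|\lesssim|e|^\alpha$.

**Lemma 3.** *One can fix $\lambda\in(0,\frac1{20})$ so that the following hold.*

*(a) Let $t_0$ be a close approach at scale $r$, let $\zeta=(Qz)(t_0)$, and let $I=\{|t-t_0|\le4\lambda s_r\}$. On $I$ we have $|e|\le10\lambda\epsilon$, $|Qz-\zeta|\le r/8$ and $|\dot e-\zeta|\le r/4$. Moreover $\kappa a\int_I|e|^{-\beta}\le\frac14$. If $d$ is the minimum of $|e|$ on a closed subinterval, attained at $t_1$, then on that subinterval*
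$$|e(t)|\ge\tfrac14\big(d+r|t-t_1|\big). \tag{9}$$

*(b) On an interval where $|X|\ge\varrho>0$, we have $\int(|e|^{-\beta}+|z|^{-\beta})\le C(\varrho)$.*

*Proof.* (a) While $|e|\le11\lambda\epsilon$ and $|z|\le3r$, the vector $Qz$ changes on $I$ by $O(\lambda s_rr^\alpha)=O(\lambda r)$, and $|\phi(e)|=O(\lambda^\alpha r)$. For small $\lambda$ this gives the bounds on $Qz$ and $\dot e$. These give $|e|\le10\lambda\epsilon$, so they persist on all of $I$. Next, $|e(t)|\ge d$ and $|e(t)|\ge\frac34r|t-t_1|-d$, which imply (9). Finally, (9) gives $\int_I|e|^{-\beta}\lesssim r^{-\beta}(\lambda s_r)^\alpha=\lambda^\alpha$.

(b) The close approaches have scale $r\gtrsim\varrho$, so a bounded number of intervals $I$ cover them. At other times $|e|$ is bounded below. The same argument applies to $z$. ∎

Since $\frac{d}{dt}|X|\lesssim|X|$, a backward solution from a nonzero state stays away from the origin. By (8) and Lemma 3(b), the backward flow is unique and locally Lipschitz off the origin.

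Near the origin the two errors are almost decoupled in the zone
$$\mathcal F(c)=\{X\ne0:\ |z|\le c|e|^\alpha,\ |e|\le c|z|^\alpha\}.$$

**Lemma 4.** *There are $c_0,s_0\in(0,\frac14)$, with $s_0<T^*$, such that every backward solution starting in $\mathcal F(c)$, $c\le c_0$, has the following properties on $[0,s_0]$. It stays in $\Omega$, it has no close approach, and*
$$|e|^\beta\asymp|e_0|^\beta+s,\qquad |z|^\beta\asymp|z_0|^\beta+s,\qquad \int_0^s\Big(\frac{|z|}{|e|}+\frac{|e|}{|z|}\Big)\lesssim c+s. \tag{10}$$

*Proof.* While $|z|\le\frac a2|e|^\alpha$ and $|e|\le\frac b2|z|^\alpha$, both $(|e|^\beta)'$ and $(|z|^\beta)'$ lie between positive constants. This gives the first two relations. It also gives
$$\frac{|z|}{|e|^\alpha}\lesssim\frac{|z_0|+s^p}{|e_0|^\alpha+s^{p-1}}\le c+s,$$
and the symmetric bound. For small $c_0,s_0$ the two provisional inequalities therefore persist, and close approaches are excluded. The set $\mathcal F(c)$ shrinks to the origin as $c\to0$, so the solution stays in $\Omega$. Lastly, $\int_0^s|z|/|e|\lesssim|z_0||e_0|^{-\alpha}+s$, and symmetrically. ∎

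For any backward solution from a nonzero state, put
$$m=\exp(-E(s_0)),\qquad n=\exp(-Z(s_0)),\qquad \omega=|u|/|e| .$$
Thus $m$ and $n$ are functions of the starting time and state. In the situation of Lemma 4,
$$(\log|e|)'=\big(1+(\kappa-1)\omega^2\big)E'+O(|z|/|e|). \tag{11}$$
Together with (10), this gives, for $0\le s'\le s\le s_0$,
$$\exp\big(E(s)-E(s')\big)\lesssim\Big(\frac{|e_0|^\beta+s}{|e_0|^\beta+s'}\Big)^p,\qquad m\asymp|e_0|\exp\Big((\kappa-1)\int_0^{s_0}\omega^2\,dE\Big). \tag{12}$$
The analogous relations hold for $Z$ and $n$. In particular, $m\gtrsim|e_0|$ and $n\gtrsim|z_0|$.

**Lemma 5.** *Fix $L\ge1$ and let $r$ be small in terms of $L$. The backward solution from a close approach at scale $r$ first reaches $|e|=L\epsilon$ at a time $s_L$ such that*
$$4\lambda s_r\le s_L\le C(L)s_r,\qquad E(s_L)\le C(L),\qquad Z(s_L)\le1 .$$
*On $[0,s_L]$ we have $r/2\le|z|\le3r$.*

*Proof.* Write $e=\exp(E\Lambda)\xi$, where $\xi(s)=e_0-\int_0^s\exp(-E\Lambda)Qz$, and put $\hat\zeta=\zeta/|\zeta|$. On $[0,4\lambda s_r]$, Lemma 3 gives $|e|<\epsilon$ and
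$$\hat\zeta^T\exp(-E\Lambda)Qz\ge\tfrac34r-\tfrac18r\ge\tfrac12r .$$
Hence $-\hat\zeta^T\xi\ge\lambda\epsilon$ at $s=4\lambda s_r$.

Fix a large $B$, and continue while $s\le Bs_r$ and $|e|\le L\epsilon$. There $|Qz-\zeta|\lesssim Bs_rr^\alpha=o(r)$. Since $\hat\zeta^T\exp(-E\Lambda)\zeta\ge0$, the quantity $-\hat\zeta^T\xi$ decreases by at most $o(\epsilon)$. Thus $|e|\ge\frac12\lambda\epsilon\exp E$, and so $E\le\log(2L/\lambda)$.

On the other hand, $E\ge aL^{-\beta}s/s_r$. For $B$ large in terms of $L$, the level $L\epsilon$ must therefore be reached before $Bs_r$. Finally, $Z(s_L)\lesssim Bs_rr^{-\beta}=o(1)$. ∎

We call $[0,s_L]$ the *passage*. For any given $c$, the state at $s_L$ lies in $\mathcal F(c)$ if $L$ is large and $r$ is small. We record two consequences.

**(P1)** Along a passage, $m$ and $n$ change by bounded factors. Indeed, $E$ and $Z$ have bounded increments on $[0,s_L]$ and, by (10), on $[s_0,s_0+s_L]$. From a close approach at small scale $r$, the first bound of (12) and its analogue hold with $|e_0|,|z_0|$ replaced by $\epsilon,r$. Also $m\gtrsim\epsilon$ and $n\gtrsim r$.

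**(P2)** The close approaches in $[0,T)$ are covered by a bounded number of the intervals $I$ of Lemma 3, and they occur at a bounded number of dyadic scales. This is clear for scales above a small constant $r_0$. By (5), two close approaches at scales below $r_0$ are less than $s_0$ apart. By Lemma 4, the earlier one lies in the passage of the later one. They therefore have comparable scales and are $O(s_r)$ apart.

### 4.1. Regularity Analysis

**Theorem 1.** *Under Assumption 1 there is a set $\mathcal N\subset\Omega$ of Hausdorff dimension at most $4$ such that, for $X_{\rm in}\in\Omega\setminus\mathcal N$, the torque is continuous on $[0,\infty)$ and*
$$1+\mathrm{TV}\asymp1+P<\infty .$$
*The constants do not depend on $X_{\rm in}$.*

*Proof.* Let $\mathcal N$ consist of the origin and the initial errors for which $e$ or $z$ vanishes at some $t\in[-1,T)$. The map $(t,X(t))\mapsto X_{\rm in}$ is locally Lipschitz off $X=0$. The sets $\{e=0\}$ and $\{z=0\}$ have dimension four in $(t,X)$-space, so $\dim\mathcal N\le4$.

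Let $X_{\rm in}\notin\mathcal N$. The torque is $C^1$ on $[0,T)$. By (P2) and (5), there are no close approaches near $T$. There $|w|\lesssim|e|^{\alpha-\beta}\to0$, so $\tau$ tends to the feedforward torque. Hence $\tau$ is continuous, $P<\infty$, and $P\le\mathrm{TV}+C$.

Let $\mathcal I$ be the union of the intervals in (P2), intersected with $[0,T]$. Off $\mathcal I$ the function $w$ is bounded, and $\int_{\mathcal I}|w|\lesssim1$ by Lemma 3. Thus $\phi(e)$ has variation $O(1)$. By symmetry so does $\phi(z)$, and hence so does $\Gamma$. It remains to bound $\int|\dot w|$.

Put $f=\frac{d}{dt}(Qz)$. From $\ddot e=-a\Lambda w+f$ and Lemma 1,
$$|\dot w|\lesssim|e|^{-1-\beta}|\dot e|^2+|e|^{-2\beta}|\dot e|+|e|^{-\beta}|X|^\alpha. \tag{13}$$
On an interval of $\mathcal I$ at scale $r$, the right side is $O(r^2|e|^{-1-\beta}+|e|^{-\beta})$. By (9) and (6), its integral is $O(rd^{-\beta}+1)=O(1+P)$.

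For the remaining times, put $N=\|\dot e\|$ and $Y=N+|X|$. Lemma 1 gives $\dot N\le-a\alpha|e|^{-\beta}N+|f|$ almost everywhere. Since $|X|$ decreases and $Y\ge|X|$,
$$\frac{d}{dt}Y^{1-\beta/\alpha}\le-cY^{-\beta/\alpha}|e|^{-\beta}N+C|X|^{\alpha-\beta/\alpha}.$$
By (5), the last term has integral at most $C\int|X|^{-\beta/\alpha}\,d|X|$, which is $O(1)$ because $\beta<\alpha$. Therefore $\int_0^TY^{-\beta/\alpha}|e|^{-\beta}N\lesssim1$ as well.

Off $\mathcal I$ we have $Y\lesssim|e|^\alpha$, so $|e|^{-\beta}\lesssim Y^{-\beta/\alpha}\le|X|^{-\beta/\alpha}$. There (13) is at most a constant times
$$Y^{-\beta/\alpha}|e|^{-\beta}N+|X|^{\alpha-\beta/\alpha},$$
and both terms have bounded integrals. ∎

**Remark 1.** The condition $\alpha>\frac12$ cannot be dropped. Let $k$ satisfy $bk^{-\beta}\ge2\kappa a$. On the boundary of the cone $|z|\le k|e|$,
$$\frac{d}{dt}\log\frac{|z|}{|e|}\le-\kappa a|e|^{-\beta}+k+\frac1k ,$$
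so the cone is invariant near the origin. In it, $|w|\asymp|e|^{2\alpha-1}$. An open set of initial errors thus has a discontinuous torque if $\alpha=\frac12$, and an unbounded torque if $\alpha<\frac12$.

### 4.2. Volume Analysis

The couplings in (4) are divergence free. The divergence of (4) is therefore $-\mathcal D$, where $\mathcal D>0$ is the sum of
$$a|e|^{-\beta}\big[1+2\kappa-\beta\big(1+(\kappa-1)\omega^2\big)\big]$$
and the analogous term in $z$. For a state $X\neq0$ reached at time $t$ from $\Omega\setminus\mathcal N$, put $\rho(t,X)=\exp\int_0^t\mathcal D$. For measurable sets $W_t$ of such states, with $t\in[-\frac12,T^*]$, Lemma 2 and Fubini's theorem give
$$\int_\Omega\mathrm{vol}\{t:X(t)\in W_t\}\,dX_{\rm in}=\iint_{W_t}\rho(t,X)\,dX\,dt. \tag{14}$$

**Lemma 6.** *For $X\in\mathcal F(c_0)$,*
$$\rho(t,X)\lesssim(|e||z|)^\beta(mn)^{-1-2\kappa}.$$
*The two sides are comparable if $t\ge s_0/4$. Along a passage, $\rho$ changes by a bounded factor.*

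*Proof.* By (10) and (11), the right side is comparable to $\exp\int_{t-s_0}^t\mathcal D$. If $t\le s_0$, the upper bound follows from $\mathcal D>0$. If $t\ge s_0/4$, this integral differs from $\int_0^t\mathcal D$ by an integral over times at which $|X|\gtrsim1$. That difference is bounded by Lemma 3(b). The last claim follows from Lemma 5. ∎

The density $\rho$ is large only on thin sets, which we now measure. The next lemma identifies the backward time during which the pose error stays near the heading axis.

**Lemma 7.** *Let $\kappa>1$ and $0<\mu<s_0$. There is $c(\mu)\le c_0$ such that every backward solution starting in $\mathcal F(c(\mu))$ has a time $S\in[0,\mu]$ with*
$$\int_0^S\omega\,dE\le\mu,\qquad |e(S)|\exp(-\kappa E(S))\le C(\mu)\,m^\kappa. \tag{15}$$
*If also $|z_0|\ge|e_0|/k$, then for $0\le s'\le s\le S$,*
$$\exp E(s)\asymp\big(1+s|e_0|^{-\beta}\big)^p,\qquad Z(s)-Z(s')\le E(s)-E(s')+O(1). \tag{16}$$
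*The constants in (16) depend on $k$ but not on $\mu$.*

*Proof.* By (7) and (11), almost everywhere
$$\omega'=(\kappa-1)\omega(1-\omega^2)E'+\chi,\qquad |\chi|\le2|z|/|e| .$$
Put $\omega_*=\frac12\min\{1,(\kappa-1)\mu\}$. By (10), we can choose $c(\mu)$ and $s_*\in(0,\mu]$ so that $\int_0^{s_*}|\chi|\le\omega_*/2$. Let $S$ be the first time in $[0,s_*]$ with $\omega\ge\omega_*$, or $S=s_*$ if there is none.

If $S>0$, integration gives $\frac34(\kappa-1)\int_0^S\omega\,dE\le\frac32\omega_*$. This proves the first bound of (15).

If $S<s_*$, then $\omega\ge\omega_*/2$ on $[S,s_*]$, and integration gives $\int_S^{s_*}(1-\omega^2)\,dE\le C(\mu)$. By (11), $|e|\exp(-\kappa E)$ then changes by a bounded factor on $[S,s_*]$. At $s_*$ it is at most $C(\mu)m^\kappa$, by (10). This proves the second bound.

On $[0,S]$, (11) and (15) give $E=\log(|e|/|e_0|)+O(1)$. With (10), this is the first relation of (16). The second follows from the analogue of (12) for $Z$, because $|z_0|\ge|e_0|/k$. ∎

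**Lemma 8.** *For each $k\ge1$ there is $c_k\in(0,c_0]$ with the following property. Let two backward solutions start at the same time in $\mathcal F(c_k)$. Suppose that both satisfy $\ell/k\le|e_0|\le k\ell$, $|z_0|\ge\ell/k$ and $m\le m_*$. Then*
$$|\Delta u_0|\le C(k)\,m_*^\kappa+\tfrac14|\Delta X_0| .$$

*Proof.* For $\kappa=1$ this follows from $m\gtrsim|e_0|$. Let $\kappa>1$. Apply Lemma 7 to both solutions, and let $S$ be the smaller of the two times. On $[0,S]$, (10) and (16) give $|e_1|\asymp|e_2|$ and $E_1=E_2+O(1)$. By (8), (16) and Gronwall's inequality,
$$|\Delta X(s)|\lesssim\exp(\kappa\bar E(s))\,|\Delta X_0| .$$
By (7),
$$\Delta u'=\kappa\bar E'\Delta u+\kappa\,\bar u\,\Delta E'+O(|\Delta X|),\qquad |\bar u\,\Delta E'|\lesssim(\omega_1E_1'+\omega_2E_2')|\Delta X| .$$
Integrating and using (15), we obtain
$$\big|\exp(-\kappa\bar E(S))\Delta u(S)-\Delta u_0\big|\le C\mu|\Delta X_0|,$$
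where $C$ does not depend on $\mu$. Choose $\mu$ with $C\mu\le\frac14$. The first term on the left is $O(m_*^\kappa)$, by (15) for the solution that defines $S$. ∎

**Lemma 9.** *At a close approach at a sufficiently small scale $r$,*
$$s_r|v_0|\lesssim|e_0|+m^\kappa .$$

*Proof.* For $\kappa=1$ we have $s_r|v_0|\le2\epsilon\lesssim m$. Let $\kappa>1$ and take $\mu$ small. Choose $L$ so that the passage ends in $\mathcal F(c(\mu))$, and apply Lemma 7 there with $k=1$. Let $S$ be the resulting time, measured from the close approach. For small $r$ we have $S\le2\mu$.

Since $Z(s_L)\le1$, the second relation of (16) holds on all of $[0,S]$, with a constant independent of $\mu$ and $L$. Put $\tilde u=\exp(-\kappa E)u$. By (15) and (P1), $|\tilde u(S)|\lesssim m^\kappa$. Solving the second equation of (7) and substituting in the first gives
$$\tilde u(s)=u_0-\int_0^s\exp\big(\kappa(Z-E)\big)Qv_0+O\Big(S^2\sup_{[0,S]}|\tilde u|\Big).$$
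Choose $\mu$ so small that the error is at most $\frac18\sup|\tilde u|$, and that $Q$ turns by less than $\pi/3$ on $[0,S]$. Put $J=\int_0^S\exp(\kappa(Z-E))$. Then $\sup|\tilde u|\le\frac87(|u_0|+J|v_0|)$, and the integral term at $s=S$ has norm at least $\frac12J|v_0|$. Hence
$$|\tilde u(S)|\ge\tfrac5{14}J|v_0|-\tfrac87|u_0| .$$
Finally, $J\ge3\lambda s_r$ by Lemma 3. ∎

For $0<h\le\lambda$, let $\mathcal A(r,h)$ be the set of initial errors in $\Omega$ for which
$$r\le|z|\le2r\quad\text{and}\quad|e|\le h\epsilon$$
at some time in $[0,T)$.

**Proposition 1.** *There is $r_0>0$ such that, for $r\le r_0$ and $0<h\le\lambda$,*
$$\mathrm{vol}\,\mathcal A(r,h)\asymp r^\beta\min\{1,\ h^2r^{2-2\kappa}\}. \tag{17}$$
*For $r>r_0$, $\mathrm{vol}\,\mathcal A(r,h)\lesssim h^2$.*

*Proof.* We discard the null set $\mathcal N$ and its images under the flow. By Lemma 3, every solution from $\mathcal A(r,h)$ spends time at least $hs_r$ in $\{|e|\le4h\epsilon,\ r/2\le|z|\le3r\}$. For $r>r_0$ this set has volume $O(h^3)$, and $\rho\lesssim1$ on it. So (14) gives the last claim.

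Now let $r$ be small. A *class* $(m,n)$ means that these two quantities lie within a factor two of given dyadic numbers, which we denote by the same letters.

*Step 1: the upper bound $r^\beta$.* Go backward from the close approach. By Lemmas 4 and 5, there is a constant $k$ such that $|e|,|z|\in[r/k,kr]$ for $r^\beta\le s\le2r^\beta$. For small $r$ such states lie in $\mathcal F(c_k)$, and they have $m,n\gtrsim r$.

Fix a time and a class, and take two such states with the same $(x,y)$. Lemma 8 and its exchanged form give
$$|\Delta u|\le Cm^\kappa+\tfrac14|\Delta X|,\qquad |\Delta v|\le Cn^\kappa+\tfrac14|\Delta X| .$$
Suppose $m\le n$; the other case is symmetric. Then $v$ ranges over a set of diameter $O(n^\kappa)$. For each $v$, the vector $u$ ranges over a set of diameter $O(m^\kappa)$. The class therefore has volume $O(r^2m^{2\kappa}n^{2\kappa})$. By (14) and Lemma 6,
$$r^\beta\,\mathrm{vol}\,\mathcal A(r,h)\lesssim\sum_{m,n\gtrsim r}r^{2\beta}\,\frac{r^2}{mn}\lesssim r^{2\beta}.$$

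*Step 2: the upper bound $r^\beta h^2r^{2-2\kappa}$.* Sort the solutions by their class at the close approach. Choose $L$ so that all states with $L\epsilon\le|e|\le2L\epsilon$ and $r/2\le|z|\le3r$ lie in $\mathcal F(c_k)$ for $k=2$. On the passage to level $2L\epsilon$, Lemmas 5, 6 and 9 and equation (7) give
$$\rho\lesssim s_rr^\beta(mn)^{-1-2\kappa},\qquad |v|\lesssim(h\epsilon+m^\kappa)/s_r .$$
We use one of two targets.

- If $h\epsilon\le m^\kappa$, the solution spends time at least $hs_r$ in
$$\{|e|\le4h\epsilon,\ |y|\le3r,\ |v|\le Cm^\kappa/s_r\}.$$
This set has volume $O(h^3\epsilon^3r\,m^{2\kappa}s_r^{-2})$.
- If $h\epsilon>m^\kappa$, then $|v|\lesssim hr$. Since $|e'|\lesssim r$, the solution spends time $\gtrsim s_r$ in $L\epsilon\le|e|\le2L\epsilon$. By (P1) and Lemma 8, for fixed $(t,x,y,v)$ the possible $u$ form a set of diameter $O(m^\kappa)$. The target has volume $O(\epsilon r(hr)^2m^{2\kappa})$.

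In both cases the volume divided by the residence time is $O(h^2r^4m^{2\kappa})$. By (14),
$$\mathrm{vol}\,\mathcal A(r,h)\lesssim\sum_{m\gtrsim\epsilon,\ n\gtrsim r}h^2r^4s_rr^\beta\,m^{-1}n^{-1-2\kappa}\lesssim r^\beta h^2r^{2-2\kappa}.$$

*Step 3: the density near the heading axis.* Let $\epsilon\le\ell\le r$, and start a backward solution at a time $t\in[s_0/2,s_0]$. Suppose that it starts either at a close approach at scale $r$, with $\ell=\epsilon$, or in $\mathcal F(c_0)$ with $|e_0|\asymp\ell$ and $|z_0|\asymp r$. By Lemmas 4 and 5, it lies in $\Omega$ at time zero. We claim that
$$|u_0|\le\ell^\kappa,\quad |v_0|\le\min\{r^\kappa,\ell^{\kappa-\beta}\}\quad\Longrightarrow\quad\rho\asymp(\ell r)^{\beta-1-2\kappa}. \tag{18}$$

Put $G=(1+s\ell^{-\beta})^{\kappa p}$, $H=(1+sr^{-\beta})^{\kappa p}$ and $U(s)=\sup_{[0,s]}|u|/G$. The ratio $H/G$ is nonincreasing, and $\int_0^{s_0}H/G\lesssim\ell^\beta+(\ell/r)^\kappa$. By (7), (12) and (P1),
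$$|v|\lesssim H|v_0|+sGU,\qquad U(s)\lesssim|u_0|+\int_0^s|v|/G .$$
Gronwall's inequality gives $U\lesssim\ell^\kappa$. Therefore
$$|u|\lesssim(\ell^\beta+s)^{\kappa p},\qquad |v|\lesssim(r^\beta+s)^{\kappa p}.$$
By (10), the term $(\kappa-1)\int\omega^2dE$ in (12) is bounded, and so is its analogue for $z$. Thus $m\asymp\ell$ and $n\asymp r$, and Lemma 6 gives (18).

*Step 4: the lower bound for $h\le\epsilon^{\kappa-1}$.* For $t\in[s_0/2,s_0]$ take the target
$$W=\{|e|\le h\epsilon,\ \ \tfrac54r\le y\le\tfrac74r,\ \ |v|\le\tfrac12r\epsilon^{\kappa-1}\}.$$
Every solution that visits $W$ starts in $\mathcal A(r,h)$. By (P2) and (9), it spends time $O(hs_r)$ there. Now (14) and (18) give
$$\mathrm{vol}\,\mathcal A(r,h)\gtrsim\frac{h^3\epsilon^3\cdot r\cdot r^2\epsilon^{2\kappa-2}\cdot(\epsilon r)^{\beta-1-2\kappa}}{hs_r}=r^\beta h^2r^{2-2\kappa}.$$

*Step 5: the lower bound for $\kappa>1$ and $\epsilon^{\kappa-1}\le h\le c^\kappa r^{\kappa-1}$.* Here $c$ is a small constant. Put $\ell=(hr)^{1/\kappa}$. Then $\ell\le cr$, and $\ell/\epsilon\to\infty$ as $r\to0$. For $t\in[s_0/2,s_0]$ take
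$$W=\{\ell\le-x\le2\ell,\ \ \tfrac54r\le y\le\tfrac74r,\ \ |u|\le\ell^\kappa,\ \ |v|\le\ell^\kappa\}\subset\mathcal F(c_0).$$
By (10), a solution spends time $O(\ell^\beta)$ in $W$. By (14) and (18), the initial errors whose solutions visit $W$ have volume at least a constant times
$$\frac{\ell r\,\ell^{4\kappa}(\ell r)^{\beta-1-2\kappa}}{\ell^\beta}=r^\beta h^2r^{2-2\kappa}.$$

We follow such a solution forward for a time $O(\ell^\beta)$. If $c$ is small, $z$ changes by at most $r/10$, so $y\ge r$ and $|z|\le2r$. The planar part of (4) gives $|v|\lesssim\ell^\kappa=hr$.

While $-x\ge\epsilon$ and $|u|\le|x|$, we have $-\frac{d}{dt}|x|\gtrsim|x|^\alpha$, so this stage lasts $O(\ell^\beta)$. The ratio $q=|u|/|x|^\kappa$ starts at most at $1$ and satisfies
$$\dot q\le\kappa\frac{y}{|x|}\,q+\frac{|v|}{|x|^\kappa}.$$
Taking $|x|$ as the variable of integration, we find $\int y/|x|\,dt\lesssim r\epsilon^{-\alpha}=1$, and then $q\lesssim1+hr|x|^{\beta-\kappa}$. Hence $|u|\lesssim(|x|^{\kappa-1}+h)|x|$. For small $r$ the condition $|u|\le|x|$ therefore persists until $x=-\epsilon$, and at that time $|u|\lesssim h\epsilon$.

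Since $\dot x\ge r$ while $x\le0$, the heading error vanishes within a further time $s_r$. During that time $|u|$ grows by $O(hrs_r)=O(h\epsilon)$. Thus the solution starts in $\mathcal A(r,C_1h)$ for a constant $C_1\ge1$.

Given any $h\le\lambda$, apply Step 4 or Step 5 to $\min\{h/C_1,\ c^\kappa r^{\kappa-1}\}$. Since $\mathcal A(r,h)$ increases with $h$, the lower bound in (17) follows. ∎

### 4.3. Tail Analysis

Define the exponent
$$\sigma=\kappa-1+\frac1\alpha-\frac1{1-\alpha}.$$

**Theorem 2.** *Under Assumption 1 there is $M_0$ such that, uniformly for $M\ge M_0$ and $0<\delta\le T^*$,*
$$\mathrm{vol}\{X_{\rm in}\in\Omega:\ P_\delta>M\}\ \asymp\ \int_0^\delta\min\Big\{1,\ (Ms^\sigma)^{-2/(1-\alpha)}\Big\}\,ds. \tag{19}$$

*Proof.* Put $h_r=r^{p-1/\alpha}M^{-p}$. Since $p>1/\alpha$, this is uniformly small for large $M$. With $r=s^p$ we have
$$r^\beta\min\{1,h_r^2r^{2-2\kappa}\}=s\min\{1,(Ms^\sigma)^{-2p}\}. \tag{20}$$
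The integrand of (19) changes by a bounded factor when $s$ does. Hence, for any fixed $C>0$, the sum of (20) over dyadic $r\le C\delta^p$ is comparable to the integral.

If $P_\delta>M$, then (6) gives a time with $|e|\lesssim(|z|/M)^p$. By (5), $|z|\lesssim\delta^p$ at that time. So $X_{\rm in}\in\mathcal A(r,Ch_r)$ for some dyadic $r\lesssim\delta^p$. Proposition 1 gives the upper bound.

Conversely, let $c$ be small and let $r\le c\delta^p$ be dyadic, so that $r\le r_0$. By (5) and (6), $\mathcal A(r,ch_r)\setminus\mathcal N\subset\{P_\delta>M\}$. By (P2), each initial error belongs to a bounded number of these sets. Proposition 1 gives the lower bound. ∎

**Corollary 1.** *Let $\gamma=1/\max\{(1-\alpha)/2,\ \sigma\}$. Under Assumption 1, as $M\to\infty$,*
$$\mathrm{vol}\{P>M\}\asymp\mathrm{vol}\{\mathrm{TV}>M\}\asymp\begin{cases}M^{-2/(1-\alpha)},&\sigma<(1-\alpha)/2,\\ M^{-2/(1-\alpha)}\log M,&\sigma=(1-\alpha)/2,\\ M^{-1/\sigma},&\sigma>(1-\alpha)/2.\end{cases}$$
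*For $X_{\rm in}$ uniform on $\Omega$ and $j>0$, the $j$-th moments of $P$ and $\mathrm{TV}$ are finite exactly when $j<\gamma$.*

*Proof.* Take $\delta=T^*$ in (19). If $\sigma\le0$, the integral is of order $M^{-2p}$. If $\sigma>0$, split it at $s=M^{-1/\sigma}$ to obtain
$$M^{-1/\sigma}+M^{-2p}\int_{M^{-1/\sigma}}^{T^*}s^{-2p\sigma}\,ds .$$
This gives the three cases. Theorem 1 transfers them to $\mathrm{TV}$, and integrating the tails gives the moments. ∎

**Corollary 2.** *Let Assumption 1 hold and let $\delta\to0$. If $\sigma>0$, then*
$$\mathrm{vol}\{P_\delta>\delta^{-\sigma}\}\asymp\mathrm{vol}\{P_\delta>M_0\}\asymp\delta .$$
*If $\sigma\le0$, then*
$$\mathrm{vol}\{P_\delta>M\}\asymp M^{-2p}\delta^{1+2p|\sigma|}$$
*uniformly for $M\ge M_0$.*

*Proof.* In the first case the minimum in (19) equals $1$ on $(0,\delta]$. In the second case it equals the second entry. ∎

**Remark 2.** The exponent $\sigma$ can be read as follows. A set of initial errors of volume about $s$ lets the pose error run out about $s$ seconds too early. The remaining velocity error $r\asymp s^p$ then carries the robot past its target. If $\kappa>1$, the motion has by then collapsed onto the heading axis, and the target is typically missed by only $r^{\kappa-1}\epsilon$. By (6), the resulting spike has size $r(r^{\kappa-1}\epsilon)^{-\beta}=s^{-\sigma}$. For $\sigma>0$, later and smaller overshoots thus demand larger torques.

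## 5. Case studies and Discussions

The values below are computed from the results of Section 4; no simulation is involved.

### 5.1. Case 1: Equal gains

For $\kappa=1$ we have $\sigma<0$ throughout $\frac12<\alpha<1$. Hence $\gamma=2/(1-\alpha)>4$. By Corollary 1, no ratio $\kappa\ge1$ gives a larger exponent.

### 5.2. Case 2: Heading gain equal to half the translational gain

The tuning study of Anil B et al. (2024) takes both gains proportional to $\mathrm{diag}(1,1,0.5)$. Then $\kappa=2$ and
$$\sigma=\frac{1-\alpha-\alpha^2}{\alpha(1-\alpha)}.$$
Three thresholds follow.

- Late spikes diverge, in the sense of Corollary 2, exactly when $\alpha<(\sqrt5-1)/2=0.6180\ldots$
- The tail exponent is smaller than in Case 1 exactly when $\alpha^3+3\alpha<2$, that is, when $\alpha<0.5960\ldots$
- The TV has infinite variance exactly when $\alpha\le(\sqrt{17}-3)/2=0.5615\ldots$

| $\alpha$ | 0.51 | 0.55 | 0.58 | 0.60 | 0.70 | 0.80 |
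|---|---|---|---|---|---|---|
| $\gamma$ for $\kappa=1$ | 4.08 | 4.44 | 4.76 | 5 | 6.67 | 10 |
| $\gamma$ for $\kappa=2$ | 1.09 | 1.68 | 2.91 | 5 | 6.67 | 10 |

*Table 1: Tail exponent of the peak torque and of the TV.*

The range $0.6\le\alpha\le0.8$, recommended in that study on the basis of simulations, begins just above the second threshold. We do not claim that this mechanism caused the flickering reported there, since those simulations are sampled.

### 5.3. Guidelines for choosing $\kappa$ and $\alpha$

The gain magnitudes $a$ and $b$ affect the constants but not the exponents. The lightest tail available for a given $\alpha$ is obtained exactly when
$$\kappa<1+\frac{2\alpha-1}{\alpha(1-\alpha)}+\frac{1-\alpha}2 .$$
The mean TV is infinite exactly when
$$\kappa\ge2+\frac{2\alpha-1}{\alpha(1-\alpha)} .$$
The choice $\alpha=0.6$, $\kappa=3$ is an example. For it, almost every trajectory has a continuous torque of finite variation. Yet by the strong law of large numbers, the average TV over independent uniform initial errors tends to infinity almost surely.

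## 6. Conclusions

Under Assumption 1, the singular backstepping law for the FWMR produces a continuous torque of finite variation from almost every initial error. Formula (19) gives the distribution of its large values up to constant factors. The condition $\alpha>\frac12$ secures finiteness almost everywhere, while the weight of the tail depends also on the ratio of the gains. The constants in (19) were not computed. Gains with $\kappa<1$, non-proportional gain matrices, disturbances and sampled implementations remain to be studied.

## References

Aizenman, M., 1978. A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$. Duke Mathematical Journal 45.

Anil B, Pandey, M., Gajbhiye, S., 2024. Finite-time trajectory tracking of a four wheeled Mecanum robot. arXiv:2410.06762.

Bhat, S.P., Bernstein, D.S., 1998. Continuous finite-time stabilization of the translational and rotational double integrators. IEEE Transactions on Automatic Control 43, 678–682.

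Bhat, S.P., Bernstein, D.S., 2000. Finite-time stability of continuous autonomous systems. SIAM Journal on Control and Optimization 38, 751–766.

Bingöl, Ö., 2026. From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures. arXiv:2610.11964.

Bohn, J., Sanyal, A.K., 2016. Almost global finite-time stabilization of rigid body attitude dynamics using rotation matrices. International Journal of Robust and Nonlinear Control 26, 2008–2022.

Feng, Y., Yu, X., Man, Z., 2002. Non-singular terminal sliding mode control of rigid manipulators. Automatica 38, 2159–2167.

Hartman, P., 1964. Ordinary Differential Equations. Wiley.

Huang, X., Lin, W., Yang, B., 2005. Global finite-time stabilization of a class of uncertain nonlinear systems. Automatica 41, 881–888.

Levinson, N., 1948. The asymptotic nature of solutions of linear systems of differential equations. Duke Mathematical Journal 15, 111–126.

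Li, D., Ge, S.S., Lee, T.H., 2022. Simultaneous arrival to origin convergence: Sliding-mode control through the norm-normalized sign function. IEEE Transactions on Automatic Control 67. doi:10.1109/TAC.2021.3069816.

Man, Z., Paplinski, A.P., Wu, H.R., 1994. A robust MIMO terminal sliding mode control scheme for rigid robotic manipulators. IEEE Transactions on Automatic Control 39, 2464–2469.

Rantzer, A., 2001. A dual to Lyapunov's stability theorem. Systems & Control Letters 42, 161–168.

Ren, Z., 2023. A survey of modularized backstepping control design approaches to nonlinear ODE systems. arXiv:2305.02066.

Wu, Y., Yu, X., Man, Z., 1998. Terminal sliding mode control design for uncertain dynamic systems. Systems & Control Letters 34, 281–287.
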